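\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reeb}{\mathrm{R}}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\sys}{\mathrm{sys}}
\newcommand{\e}{\varepsilon}
\newcommand{\epm}{\epsilon_{\mathfrak m}}
\newcommand{\epf}{\epsilon_{\mathfrak f}}

\begin{document}

\begin{center}
{\LARGE\bf Optimal stability of the Two-Tier Mapper descriptor\\[3pt] on arbitrary compact length spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
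\end{center}

\noindent The stability of Two-Tier Mapper (TTMap) is measured on a descriptor built from the extended persistence diagram of a Reeb graph. The known guarantee for perturbations of the domain requires an upper curvature bound and a perturbation smaller than a fraction of the convexity radius. For $c$-Lipschitz filters, it bounds the change of the descriptor by $\epf+19c\epm$, where $\epm$ and $\epf$ are the metric and functional distortions. We remove both requirements and determine the exact worst case, which is
$$\max\left\{\epf+\tfrac12c\epm,\ \ \tfrac12\epf+\tfrac34c\epm\right\}.$$
Under the original hypotheses, we find the exact worst case for every pair of Lipschitz constants. Stability persists when only one filter is Lipschitz. For the $\delta$-neighborhood graph of a sample we obtain the optimal error $c\delta/2$, which is half of the best bound known to us. Finally, the exact worst case for the universal distance between the Reeb graphs is $\epf+c\epm$.

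\section{Introduction}

Mapper \cite{SMC} summarizes a space $X$ with a filter $f:X\to\R$ by clustering the preimages of intervals. TTMap, introduced for gene expression data by Jeitziner, Carri\`ere, Rougemont, Oudot, Hess and Brisken \cite{TT}, uses a family of disjoint intervals together with the whole line. Those authors encode its output in a complete descriptor, and prove that the descriptor is stable when the filter changes, when the domain changes, and when the domain is sampled. The last two results assume bounded curvature or positive reach, and apply only at scales below the convexity radius. Such hypotheses, which also appear in \cite{COO}, are difficult to check on data.

Later work has relaxed them for related summaries. Curry, Mio, Needham, Okutan and Russold \cite{CMNOR} transport paths through a correspondence and obtain Gromov--Hausdorff stability of Reeb spaces with no curvature assumption. A preprint of Solomon \cite{Sol} states the bound $9\max\{\epm/2,\epf\}$ for the extended persistence of metric complexes in degrees $0$ and $1$. (Theorem~\ref{thm:sharp} shows that a bound of this form needs a normalization of the Lipschitz constants.) Approximation from samples is studied in \cite{DW,CMO,BBS}. The closest result is that of Pegoraro, Conforti and Carri\`ere \cite{PCC}. They show that the Reeb graph of the intrinsic $\delta$-neighborhood graph of a $\delta/2$-dense sample is within $c\delta/2$ of the true one in the interleaving distance of \cite{dSMP}, and hence within $c\delta$ in bottleneck distance.

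Passing from an interleaving to a matching of diagrams costs a factor $2$, which cannot be avoided in general \cite{BL,Bje}. For perturbations of the domain, this route leads to $2\epf+c\epm$. The loss comes from the holes of the Reeb graph.

Here, we follow each hole through a round trip between the two spaces and measure what the trip can destroy. This gives bounds that i) hold for all compact length spaces, ii) hold at every scale, and iii) are attained.

\section{Results}

\subsection{Setting}

Two filtered spaces $(X,f)$ and $(Y,g)$ are compared through a \emph{correspondence}, i.e., a set $C\subseteq X\times Y$ that projects onto both factors. We call $x$ and $y$ \emph{partners} if $(x,y)\in C$. The distortions of $C$ are
$$\epm=\sup_{(x,y),(x',y')\in C}|d_X(x,x')-d_Y(y,y')|,\qquad \epf=\sup_{(x,y)\in C}|f(x)-g(y)|.$$
We write $d(f,g)$ for the descriptor distance of \cite{TT} (\textit{Online Methods}).

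\subsection{Theoretical aspects}

The list below summarizes Theorems \ref{thm:domain}--\ref{thm:univ} and Corollary~\ref{cor:graph}. Full statements and proofs are in the \textit{Online Methods}.

\begin{itemize}
\item \textit{Perturbations of the domain.} For $c$-Lipschitz filters on compact length spaces,
$$d(f,g)\le\max\left\{\epf+\tfrac12c\epm,\ \tfrac12\epf+\tfrac34c\epm\right\}.$$
In particular, $d(f,g)\le2\max\{\epm/2,\epf\}$ when $c=1$. If only $f$ is $c$-Lipschitz, then $d(f,g)\le\epf+\frac32c\epm$. If neither space has a short nontrivial loop, as is the case in \cite{TT}, then
$$d(f,g)\le\epf+\tfrac12\min\{c_+,3c_-\}\,\epm,$$
where $c_-\le c_+$ are the two Lipschitz constants. The coefficient of $\epm$ in \cite[Theorem 4.5]{TT} is $9c_++10c_-$, which is always more than $24$ times larger.
\item \textit{Optimality.} Each of these three bounds is attained, for all values of its parameters.
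\item \textit{Point cloud approximations.} The intrinsic $\delta$-neighborhood graph of a $\delta/2$-dense sample has error at most $c\delta/2$, and this is attained. In the Euclidean setting of \cite[Theorem 4.6]{TT}, the bound $2c\delta$ becomes $0.502\,c\delta$.
\item \textit{The Reeb graph itself.} For $c$-Lipschitz filters, the universal distance between the Reeb graphs is at most $\epf+c\epm$, and this is attained.
\item \textit{The TTMap graph.} If the intervals are long and their endpoints are far from the critical values of $f$, the graph of $(X,f)$ is recovered from that of $(Y,g)$ by an explicit pruning rule.
\end{itemize}

\section{Discussion}

The two terms in the main bound describe different events. The first is the largest displacement of a feature. The second is the cost of the largest hole that can be destroyed by folding and cutting the domain. The second term dominates exactly when $\epf<c\epm/2$, and it disappears when the spaces have no short loops.

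Several ingredients come from earlier work. Transporting a loop by joining the partners of nearby points is classical, and is used in \cite{CMNOR,RM}. The triangular matrix argument in Proposition~\ref{prop:match} is due to Bjerkevik \cite{Bje}, and the interleaving in Theorem~\ref{thm:sample} is essentially that of \cite{PCC}. Our circle example deforms the correspondence between a circle and a tripod found by Rodr\'iguez Mart\'in \cite{RM}. Bounding the universal distance by a subset of a product with connected fibers follows \cite{BBF}. What we add is a matching criterion that separates the displacement of holes from their destruction, the sharp estimates that feed it, and the extremal filters.

One range of parameters remains open for the descriptor. If short loops are present, $c_-<c_+<3c_-$ and $\epf<c_+\epm/2$, our bounds hold but we do not claim that they are exact. Our results concern the model of TTMap used in the theoretical part of \cite{TT}, and not the preprocessing of expression data.

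\section{Online Methods}

\subsection{Mathematical background}

\paragraph{Spaces}
All spaces are compact length spaces unless otherwise stated. Points in different components are at distance $\infty$, and $|\infty-\infty|=0$. Such a space is locally path connected and has finitely many components. Two points $x,x'$ of one component are joined by a shortest path $[x,x']$. Homology has coefficients in $\mathbb Z/2$. The \emph{systole} $\sys(X)$ is the infimum of the lengths of the loops that are nonzero in $H_1(X)$, with $\inf\emptyset=\infty$. The \emph{oscillation} of a loop is the maximum minus the minimum of the filter on it.

\paragraph{Reeb graphs}
Collapsing each component of each level set of $f$ gives the quotient map $\pi:X\to\Reeb_f(X)$ and the induced function $\tilde f$. We call $(X,f)$ \emph{tame} if $f$ is continuous and $\Reeb_f(X)$ is a finite graph with $\tilde f$ strictly monotone on each edge. This includes the Morse-type functions of \cite{TT} and piecewise linear functions on finite graphs \cite{dSMP}. All pairs below are tame. Under a quotient map with connected fibers, preimages of connected open or closed sets are connected. If the map is closed, as $\pi$ is, this holds for all connected sets.

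\paragraph{Extended persistence}
The diagram $\Dg(\tilde f)$ is the union of the diagrams of the components of $X$. For connected $X$ it has four parts \cite{CEH09,CO}. The part $\Ext_0^+$ is the point $(\min f,\max f)$. The parts $\Ord_0$ and $\Rel_1$ are the finite points of the degree $0$ persistence of the sublevel and superlevel sets, and lie above and below the diagonal respectively. The part $\Ext_1^-$ consists of points $(b_i,a_i)$ with $a_i<b_i$. They index a basis $(e_i)$ of $H_1(\Reeb_f(X))$ such that
\begin{equation}\label{eq:basis}
H_1(\tilde f^{-1}(J))=\operatorname{span}\{e_i:[a_i,b_i]\subseteq J\}\quad\text{for every open interval }J.
\end{equation}
For half-lines, this is the interval decomposition of extended persistence. The general case follows by intersection, since a class in $H_1$ of a graph is a set of edges.

Every class in $H_1(\tilde f^{-1}(J))$ is the image of a sum of loops in $f^{-1}(J)$. Indeed, cut a loop of $\tilde f^{-1}(J)$ into arcs lying in contractible open sets $U\subseteq\tilde f^{-1}(J)$, lift the cut points, and join consecutive lifts inside the path connected sets $\pi^{-1}(U)$.

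\paragraph{The descriptor}
Let $\I$ consist of $\R$ and of disjoint intervals covering the range of the filters. The graph $\M(X,f,\I)$ has a super-node for each component of $X$. For each other $I\in\I$, it has a node for each component of $f^{-1}(I)$, joined to the super-node that contains it. The descriptor $\DM(X,f,\I)$ of \cite{TT} records $\I$, the diagram $\Dg(\tilde f)$, and the map $\phi$ sending each point of the diagram to the $\Ext_0^+$ point of its component.

The distance $d(f,g):=d(\DM(X,f,\I),\DM(Y,g,\I))$ is the least cost of a partial matching $\Gamma$ between the diagrams such that $(p,p')\in\Gamma$ implies $(\phi(p),\phi(p'))\in\Gamma$. The cost is the largest $\ell^\infty$ distance between two matched points, or between an unmatched point and the diagonal. Our upper bounds use matchings that also preserve the four types, and our lower bounds hold for all matchings.

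\subsection{A criterion for matching descriptors}

\begin{defin}
A closed correspondence $C$ is an \emph{$\eta$-coupling} if the partners of each $y\in Y$ lie in one connected subset of $\{|f-g(y)|\le\eta\}$, and the partners of each $x\in X$ lie in one connected subset of $\{|g-f(x)|\le\eta\}$.
\end{defin}

Fix an $\eta$-coupling. For a nonempty open interval $J=(a,b)$, possibly unbounded, put $J^\eta=(a-\eta,b+\eta)$.

\begin{lem}\label{lem:inter}
Sending the component of a point to the component of any of its partners defines maps
$$\pi_0(g^{-1}(J))\to\pi_0(f^{-1}(J^\eta)),\qquad \pi_0(f^{-1}(J))\to\pi_0(g^{-1}(J^\eta)).$$
They commute with inclusions of intervals, and their composites are induced by $J\subseteq J^{2\eta}$.
\end{lem}
\begin{proof}
The partners of $y\in g^{-1}(J)$ lie in one component $U$ of $f^{-1}(J^\eta)$, which is open. Since $C$ is compact, the points of $Y$ with a partner outside $U$ form a closed set, and this set misses $y$. Hence $U$ is a locally constant function of $y$. The second map is symmetric, and the remaining claims are immediate.
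\end{proof}

A \emph{test} on $X$ over $(a,b)$ is a locally constant function $u:f^{-1}((a,b))\to\mathbb Z/2$. Its \emph{width} is $b-a$. Cut a loop $\gamma$ into arcs and label each arc \emph{low} or \emph{high}, so that $f<b$ on low arcs and $f>a$ on high arcs. Let $\langle u,\gamma\rangle$ be the sum of $u$ over the cut points where the label changes.

This number is $u$ evaluated on the Mayer--Vietoris boundary of $[\gamma]$ for the cover $\{f<b\}$, $\{f>a\}$. It is therefore a linear function of $[\gamma]$, independent of the choices. Since $u$ descends to the Reeb graph, it is the pullback of a linear form on $H_1(\Reeb_f(X))$, defined in the same way. It vanishes on loops that are entirely low or entirely high. In particular,
\begin{equation}\label{eq:osc}
\langle u,\gamma\rangle=0\quad\text{if the oscillation of $\gamma$ is less than the width of $u$.}
\end{equation}
By exactness, every linear form that vanishes on $H_1(\{\tilde f<b\})$ and $H_1(\{\tilde f>a\})$ comes from a test. By \eqref{eq:basis}, there are thus tests $u_k$ over $(a_k,b_k)$ with $\langle u_k,e_i\rangle=\delta_{ki}$.

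If $u$ has width greater than $2\eta$, Lemma~\ref{lem:inter} gives a test $u'$ on $Y$ over $(a+\eta,b-\eta)$, defined by $u'(y)=u(x)$ for $(x,y)\in C$.

\begin{lem}\label{lem:follow}
Let $u$ be a test over $(a,b)$, and let $0\le\theta<(b-a)/2-\eta$. Let $\gamma=\gamma_1\cdots\gamma_n$ and $\gamma'=\gamma'_1\cdots\gamma'_n$ be loops in $X$ and $Y$. Suppose that $\gamma_k$ and $\gamma_k'$ start at partners $x_k$ and $y_k$, that $|g-g(y_k)|\le\theta$ on $\gamma_k'$, and that $|f-g(y_k)|\le\eta+\theta$ on $\gamma_k$. Then $\langle u,\gamma\rangle=\langle u',\gamma'\rangle$.
\end{lem}
\begin{proof}
Label both $\gamma_k$ and $\gamma'_k$ low if $g(y_k)\le(a+b)/2$, and high otherwise. By the choice of $\theta$, these labels are admissible for $u$ and for $u'$. Wherever the label changes, $u(x_k)=u'(y_k)$.
\end{proof}

\begin{prop}\label{prop:match}{\bf Matching criterion.}
Let $C$ be an $\eta$-coupling and let $D\ge\eta$. Assume that the following holds, and that it also holds with $X$ and $Y$ exchanged.
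\begin{itemize}
\item[\rm(R)] Given a loop $\gamma$ in $X$, a number $\theta>0$ and finitely many tests on $X$ of width greater than $2D$, there is a loop $\gamma'$ in $Y$, passing through a partner of a point of $\gamma$, such that $g(\gamma')$ lies within $\eta+\theta$ of the interval $f(\gamma)$ and $\langle u',\gamma'\rangle=\langle u,\gamma\rangle$ for each of the tests.
\end{itemize}
Then $d(f,g)\le D$.
\end{prop}
\begin{proof}
Lemma~\ref{lem:inter} with $J=\R$ pairs the components of $X$ with those of $Y$. The hypotheses restrict to each pair, since tests extend by zero. The two $\Ext_0^+$ points of a pair are within $\eta$ of each other. If we match them and make all other matches inside pairs, the condition on $\phi$ holds. We may thus assume that $X$ and $Y$ are connected.

By Lemma~\ref{lem:inter}, the modules $H_0(\{f<t\})$ and $H_0(\{g<t\})$ are $\eta$-interleaved. By algebraic stability \cite{CdSGO}, $\eta$-interleaved pointwise finite-dimensional modules have diagrams at bottleneck distance at most $\eta$. This handles $\Ord_0$, and superlevel sets handle $\Rel_1$.

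It remains to match $\Ext_1^-$. Let $(e_i,a_i,b_i)$ and $(e'_j,a'_j,b'_j)$ be as in \eqref{eq:basis} for $f$ and $g$, and put $h_i=b_i-a_i$ and $h'_j=b'_j-a'_j$. Call $i$ \emph{long} if $h_i>2D$. Call $i$ and $j$ \emph{near} if $|a_i-a'_j|\le\eta$ and $|b_i-b'_j|\le\eta$.

For long $i$, lift $e_i$ to a sum of loops in $f^{-1}((a_i-\theta,b_i+\theta))$. Apply (R) to each loop, with the tests $u_k$ for all long $k$. Projecting to $\Reeb_g(Y)$ gives a class $\sum_j\alpha_{ji}e'_j$ on which $u'_k$ takes the value $\delta_{ki}$. There are finitely many $j$, so for small $\theta$, \eqref{eq:basis} gives
$$\alpha_{ji}\ne0\ \Longrightarrow\ a'_j\ge a_i-\eta\ \text{ and }\ b'_j\le b_i+\eta.$$
Put $\beta_{kj}=\langle u'_k,e'_j\rangle$. Since $u_k'$ vanishes on low cycles and on high cycles,
$$\beta_{kj}\ne0\ \Longrightarrow\ a'_j\le a_k+\eta\ \text{ and }\ b'_j\ge b_k-\eta.$$
Hence, if $j$ is near neither $i$ nor $k$ and $\beta_{kj}\alpha_{ji}\ne0$, then $h_k<h'_j<h_i$.

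Let $S$ be a set of long indices, and let $N$ be the set of $j$ near some element of $S$. For $i,k\in S$,
$$\sum_{j\in N}\beta_{kj}\alpha_{ji}=\delta_{ki}-\sum_{j\notin N}\beta_{kj}\alpha_{ji},$$
and the last sum vanishes unless $h_k<h_i$. When $S$ is ordered by $h$, the matrix on the left is therefore unitriangular. Its rank is $|S|$, so $|N|\ge|S|$.

By Hall's theorem, some matching of near pairs covers the long indices of $f$. Symmetrically, another one covers those of $g$. By the Mendelsohn--Dulmage theorem \cite{MD}, a single matching of near pairs covers both sets. Its unmatched points are within $D$ of the diagonal.
\end{proof}

\subsection{Stability theorems}

\begin{thm}\label{thm:domain}{\bf Perturbations of the domain.}
Let $(X,f)$ and $(Y,g)$ be tame pairs on compact length spaces. Let $f$ be $c_f$-Lipschitz and $g$ be $c_g$-Lipschitz, where $c_f,c_g\in(0,\infty]$ and the value $\infty$ imposes no condition. Put $c_+=\max\{c_f,c_g\}$ and $c_-=\min\{c_f,c_g\}$, and assume $c_-<\infty$. For every correspondence with $\epm<\infty$:
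\begin{enumerate}
\item[\rm(i)] if $c_+<\infty$, then $d(f,g)\le\max\left\{\epf+\frac12c_+\epm,\ \frac12\epf+\frac34c_+\epm\right\}$;
\item[\rm(ii)] $d(f,g)\le\epf+\frac32c_-\epm$;
\item[\rm(iii)] if $4\epm<\min\{\sys(X),\sys(Y)\}$, then $d(f,g)\le\epf+\frac12\min\{c_+,3c_-\}\,\epm$.
\end{enumerate}
\end{thm}
\begin{proof}
Taking the closure of $C$ does not change its distortions, so we assume that $C$ is closed. Put $\e=\epm$, $\kappa=\min\{c_+,3c_-\}$ and $\eta=\epf+\kappa\e/2$. Let $D$ be the bound to be proved. In each case $D\ge\eta$. We check the hypotheses of Proposition~\ref{prop:match}. By symmetry, one direction suffices.

\emph{Step 1: $C$ is an $\eta$-coupling.} Let $(x,y)\in C$, $\tau\ge0$, and $s\in X$ with $d_X(x,s)\le(\e+\tau)/2$. Any partner of $s$ is within $3(\e+\tau)/2$ of $y$. Comparing $f(s)$ with $g(y)$ through $x$, or through that partner, gives
\begin{equation}\label{eq:near}
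|f(s)-g(y)|\le\epf+\min\{c_f,3c_g\}\frac{\e+\tau}2\le\eta+\frac{\kappa\tau}2.
\end{equation}
Two partners of $y$ are at distance at most $\e$. By \eqref{eq:near} with $\tau=0$, a shortest path between them stays in $\{|f-g(y)|\le\eta\}$.

\emph{Step 2: the round trip.} Fix $\gamma$, $\theta$ and tests as in (R), and let $\tau>0$ be small. Cut $\gamma$ at points $x_k$, indexed cyclically, into arcs of diameter at most $\tau$. Choose partners $y_k$, and let $\gamma'$ be the concatenation of the paths $[y_k,y_{k+1}]$. These have length at most $\e+\tau$. By the symmetric form of \eqref{eq:near}, $g(\gamma')$ has the required range.

Cut each $[y_k,y_{k+1}]$ at points $y_k=z_0,\dots,z_n=y_{k+1}$ spaced at most $\tau$ apart. Choose partners $w_j$ of the $z_j$, with $w_0=x_k$ and $w_n=x_{k+1}$. Let $\gamma''$ be the loop in $X$ formed by all the paths $[w_j,w_{j+1}]$, which have length at most $\e+\tau$. By \eqref{eq:near} and the uniform continuity of $g$, Lemma~\ref{lem:follow} applies for small $\tau$ and gives $\langle u',\gamma'\rangle=\langle u,\gamma''\rangle$. It remains to show that the tests vanish on $\gamma+\gamma''$.

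This cycle is homologous to a sum of loops of two kinds. The first kind is an arc of $\gamma$ closed up by $[x_k,x_{k+1}]$. Its oscillation tends to $0$ uniformly with $\tau$, so \eqref{eq:osc} applies. The second kind is a geodesic triangle $T$ with vertices $x_k,w_j,w_{j+1}$. Each $z_j$ is within $(\e+\tau)/2$ of $y_k$ or of $y_{k+1}$. Hence, for all $j$,
\begin{equation}\label{eq:sides}
d_X(x_k,w_j)\le\tfrac32(\e+\tau),\qquad d_X(w_j,w_{j+1})\le\e+\tau.
\end{equation}
In particular, $T$ has length at most $4(\e+\tau)$.

\emph{Step 3: the triangles.} In case (iii), $T$ is null-homologous for small $\tau$, which ends the proof. In the other cases, by \eqref{eq:osc}, it suffices to bound the oscillation of $T$ by $2D+O(\tau)$.

In case (ii), note that $T$ has diameter at most $2(\e+\tau)$. Its oscillation is at most $2c_f(\e+\tau)$. Passing to partners, it is also at most $2\epf+c_g(3\e+2\tau)$. One of these two numbers is at most $2\epf+3c_-(\e+\tau)$, as required.

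In case (i), put $c=c_+$. Passing to partners gives, for all $j$,
\begin{equation}\label{eq:values}
|f(w_j)-f(w_{j+1})|\le2\epf+c\tau,\qquad |f(x_k)-f(w_j)|\le2\epf+\tfrac c2(\e+3\tau).
\end{equation}
On a single side of $T$, $f$ varies by at most $\frac32c(\e+\tau)$. Now let $s\in[p,q]$ and $t\in[p,r]$ lie on two different sides. We have $2f(s)\le f(p)+f(q)+c\,d_X(p,q)$ and $2f(t)\ge f(p)+f(r)-c\,d_X(p,r)$, so
$$2\big(f(s)-f(t)\big)\le|f(q)-f(r)|+c\big(d_X(p,q)+d_X(p,r)\big).$$
By \eqref{eq:sides} and \eqref{eq:values}, the right side is at most $2\epf+c\tau+3c(\e+\tau)$ if $p=x_k$. Otherwise it is at most $2\epf+\frac c2(\e+3\tau)+\frac52c(\e+\tau)$. Both numbers equal $2\epf+3c\e+4c\tau$. The oscillation of $T$ is therefore at most $\epf+\frac32c\e+2c\tau\le2D+2c\tau$.
\end{proof}

\begin{thm}\label{thm:sharp}{\bf Optimality.}
Prescribe any values $\epm>0$ and $\epf\ge0$ in Theorem~\ref{thm:domain}.
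\begin{enumerate}
\item[\rm(a)] For all $c_f,c_g$, equality in {\rm(iii)} is attained by finite metric trees. In particular, {\rm(ii)} is attained whenever $c_+\ge3c_-$.
\item[\rm(b)] For all $c_f=c_g$, equality in {\rm(i)} is attained by finite metric graphs.
\item[\rm(c)] As a statement for all values of the parameters, {\rm(iii)} fails if $4$ is replaced by any smaller constant.
\end{enumerate}
\end{thm}
\begin{proof}
By symmetry and by rescaling distances and values, we assume $\epm=1$ and $1=c_f\le c_g$. Write $e=\epf$.

(a) Let $\lambda=\min\{c_g,3\}$ and $N>2e+\lambda$. Let $X$ be a tripod with legs of lengths $N,N,\lambda/2$. Let $f$ vanish at the center, decrease with unit slope along the first two legs, and increase with unit slope along the third. Let $Y=[-N-\frac12,N+\frac12]$. Define $q:Y\to X$ by mapping the two outer segments of length $N$ isometrically onto the first two legs, and by sending $y\in[-\frac12,\frac12]$ to the point of height $\lambda(\frac12-|y|)$ on the third. The function $g=f\circ q+e$ is $\lambda$-Lipschitz. Take $C=\{(q(y),y)\}$.

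For $y,y'\in Y$, put $s=\max\{\frac12-|y|,0\}$ and define $s'$ likewise. The difference $d_X(q(y),q(y'))-|y-y'|$ equals $(\lambda-1)|s-s'|$ if $y$ and $y'$ have the same sign, and $\lambda|s-s'|+s+s'-1$ otherwise. It lies in $[-1,1]$ and takes the value $-1$. So $C$ has the prescribed distortions.

The diagram of $f$ contains $(-N,0)$, which is at distance $N/2$ from the diagonal. The diagram of $g$ consists of two copies of $(-N+e,\lambda/2+e)$. Hence $d(f,g)\ge e+\lambda/2$.

(b) For $e\ge\frac12$, use (a). Let $e<\frac12$ and $\Lambda=3+2e$. Let $X=\R/\Lambda\mathbb Z$, and let $Y$ be a tripod with legs of lengths $1$, $\frac12$ and $\frac12+e$. Define $q:[0,\Lambda]\to Y$ by sending $s\in S_i$ to the point of leg $i$ at distance $r(s)$ from the center, and define $g$ on $Y$, as follows:
$$\begin{array}{c|c|c|c}
i&S_i&r(s)&g\text{ at distance }r\text{ on leg }i\\ \hline
1&[0,\frac32]&1-|s-\frac12|&1+e-r\\[2pt]
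2&[\frac32,\frac52]&\frac12-|s-2|&1+e+r\\[2pt]
3&[\frac52,\Lambda]&\frac12+e-|s-3-e|&1+e-\min\{r,\frac12\}
\end{array}$$
Let $f(s)=d_X(s,\frac12)$ and $C=\{(s\bmod\Lambda,\,q(s))\}$. Both filters are $1$-Lipschitz. In the limiting case $e=\frac12$, $C$ is the closure of the correspondence of \cite{RM}.

The map $q$ is onto and $1$-Lipschitz, and $d_Y(q(0),q(\Lambda))=1$. Hence $d_Y\le d_X+1$ on $C$, with equality for the parameters $0$ and $\Lambda$. We check that $d_X\le d_Y+1$. On $S_i$, the function $r$ is a tent with unit slopes whose apex is within $\frac12$ of an end of $S_i$. Thus $|s-s'|\le|r(s)-r(s')|+1$ for $s,s'\in S_i$. If $s$ and $s'$ lie in different intervals, we need
$$d_X(s,s')\le r(s)+r(s')+1.$$
Moving $s$ down its tent decreases the right side at unit speed, and the left side at most that fast. So it suffices to check the inequality for the endpoints $0,\frac32,\frac52,\Lambda$, where $r$ equals $\frac12,0,0,\frac12$. It holds there, because $d_X(\frac32,\frac52)=1$, $d_X(0,\frac32)=\frac32$ and $d_X(0,\frac52)=\frac12+2e\le\frac32$. Therefore $\epm=1$.

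Next we compare $f(s)$ with $g(q(s))$:
\begin{itemize}
\item On $[0,\frac32]$ we have $f=1-r$, and on $[\frac32,2]$ we have $f=1+r$. In both cases $g-f=e$.
\item On $[2,\frac52]$, the values $f(2)=\frac32$ and $f(\frac52)=1+2e$ and the Lipschitz bound give $1+r\le f\le1+2e+r$.
\item On $[\frac52,3]$ we have $f=1+2e-r$, so $f-g=e$.
\item On $[3,\Lambda]$ we have $g=\frac12+e$ and $\frac12\le f\le\frac12+2e$.
\end{itemize}
Therefore $\epf=e$.

The diagram of $f$ contains the point $(\frac32+e,0)$. The Reeb graph of $g$ is a tree with one local maximum, so its diagram lies above the diagonal. Hence $d(f,g)\ge\frac34+\frac e2$.

(c) In the last example, $\sys(X)=3+2e$, $\sys(Y)=\infty$ and $\frac34+\frac e2>e+\frac12$. Let $e$ tend to $\frac12$.
\end{proof}

\begin{thm}\label{thm:sample}{\bf Point cloud approximations.}
Let $(X,f)$ be a tame pair on a compact length space, with $f$ $c$-Lipschitz. Let $P\subseteq X$ be finite, with every point of $X$ within $\e$ of $P$, and let $2\e\le\ell<\infty$. Let $G$ be a simple graph on $P$ that joins all pairs with $d_X\le2\e$ and no pair with $d_X>\ell$. Let $\hat f$ interpolate $f|_P$ linearly on the edges. Then
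$$d(f,\hat f)\le c\ell/2.$$
For all $c,\e>0$ and $\ell\ge2\e$, there is an example with equality.
\end{thm}
\begin{proof}
We apply Proposition~\ref{prop:match} with $D=\eta=c\ell/2$. Let $\iota:G\to X$ map each edge at constant speed onto a shortest path. At the point $z$ with parameter $t\in[0,1]$ on an edge,
\begin{equation}\label{eq:iota}
|f(\iota(z))-\hat f(z)|\le2t(1-t)c\ell\le\eta.
\end{equation}
Put $P(x)=\{p\in P:d_X(x,p)\le\e\}$, and consider the closed correspondence
$$C=\{(x,p):p\in P(x)\}\cup\{(\iota(z),z):z\in G\}.$$

\emph{Step 1: $C$ is an $\eta$-coupling.} The partners of a vertex form a ball of radius $\e$, and every other point of $G$ has one partner. So the condition holds for points of $G$.

Let $x\in X$ and $W=\{|\hat f-f(x)|\le\eta\}$. The set $P(x)$ spans a clique contained in $W$. Suppose that $\iota(z)=x$, and let $p$ be the nearer end of an edge containing $z$, so that $d_X(p,x)\le\ell/2$. The segment from $z$ to $p$ lies in $W$, because its ends do. If $p\notin P(x)$, let $\sigma$ be the path $[p,x]$ with an initial part of length $\e$ removed. The vertices within $\e$ of $\sigma$ span a connected subgraph, since their closed $\e$-balls cover the connected set $\sigma$. They include $p$ and $P(x)$, and they are all within $d_X(p,x)$ of $x$. Thus $z$ is joined to $P(x)$ inside $W$.

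Below, $\tau>0$ is so small that no two points of $P$ have distance in $(2\e,2\e+\tau]$. If $d_X(x,x')\le\tau$, any points of $P(x)$ and $P(x')$ are then equal or adjacent.

\emph{Step 2: {\rm(R)} from $X$ to $G$.} Cut $\gamma$ at points $x_k$ into arcs of diameter at most $\tau$, and choose $p_k\in P(x_k)$. The closed walk $\gamma'$ through the $p_k$ has the required range. By \eqref{eq:iota} and Lemma~\ref{lem:follow}, applied to a fine subdivision of $\gamma'$, we have $\langle u',\gamma'\rangle=\langle u,\iota\circ\gamma'\rangle$. The cycle $\gamma+\iota\circ\gamma'$ is homologous to a sum of quadrilaterals $x_kp_kp_{k+1}x_{k+1}$. Each consists of an arc of $\gamma$ and a path of length at most $4\e$ with the same ends. Its oscillation is at most $c(4\e+\tau)/2+c\tau\le2D+\frac32c\tau$, so \eqref{eq:osc} applies for small $\tau$.

\emph{Step 3: {\rm(R)} from $G$ to $X$.} For a loop $\gamma$ in $G$, take $\gamma'=\iota\circ\gamma$. It has the required range by \eqref{eq:iota}. To compare the values of the tests, we may assume that $\gamma$ is a closed walk.

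For each edge $pq$ of $\gamma$, put $\lambda=d_X(p,q)$ and $s=\min\{\e,\lambda/2\}$. Cut its image at points $p=x_0,\dots,x_n=q$ spaced at most $\tau$ apart, including the points $x_i$ and $x_j$ at distance $s$ from $p$ and from $q$ respectively. Choose $p_k\in P(x_k)$ with $p_0=p$ and $p_n=q$. Replacing each edge by its walk $p_0\cdots p_n$ gives a closed walk $\gamma''$. On the edge $p_kp_{k+1}$ we have $|\hat f-f(x_k)|\le\eta+c\tau$. So Lemma~\ref{lem:follow} gives $\langle u',\gamma'\rangle=\langle u,\gamma''\rangle$ for small $\tau$.

The vertices $p_0,\dots,p_i$ are equal or adjacent to $p$, and $p_j,\dots,p_n$ are equal or adjacent to $q$. Hence the edge $pq$ plus its replacement is a sum of triangles of $G$ and of the closed walk $p\,p_i\cdots p_j\,q\,p$. The vertices of this walk are at mutual distance at most $\lambda-2s+2\e=\max\{\lambda,2\e\}\le\ell$. All these loops have oscillation at most $c\ell=2D$, and so $\langle u,\gamma''\rangle=\langle u,\gamma\rangle$.

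\emph{Step 4: equality.} Let $X=[0,\ell]$ and $f(x)=cx$. Let $G$ be the complete graph on an $\e$-dense set containing $0$, $\ell/2$ and $\ell$. Some cycle uses the edge from $0$ to $\ell$, but no cycle in $\{\hat f<c\ell\}$ or $\{\hat f>0\}$ does. By \eqref{eq:basis}, the diagram of $\hat f$ contains $(c\ell,0)$. The diagram of $f$ is the single point $(0,c\ell)$, so $d(f,\hat f)\ge c\ell/2$.
\end{proof}

The \emph{universal distance} $d_U$ between two connected Reeb graphs is the infimum of $\|F-F'\|_\infty$ over all topological spaces $Z$ and continuous functions $F,F':Z\to\R$ having these Reeb graphs, up to isomorphisms that preserve values \cite[Definition 17]{BBF}; see also \cite{BLM}. It dominates the interleaving, functional distortion and functional contortion distances \cite[Theorem 1]{BBF}.

\begin{thm}\label{thm:univ}{\bf Stability of the Reeb graph.}
In the setting of Theorem~\ref{thm:domain}, let $X$ and $Y$ be connected and $c_+<\infty$. Then
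$$d_U(\Reeb_f(X),\Reeb_g(Y))\le\epf+\tfrac12(c_f+c_g)\epm.$$
When $c_f=c_g$, equality is attained for all $\epm>0$ and $\epf\ge0$.
\end{thm}
\begin{proof}
Assume that $C$ is closed, and write $B(\cdot)$ for closed balls of radius $\epm/2$. On the compact set
$$Z=\bigcup_{(x',y')\in C}B(x')\times B(y'),$$
the difference $|f(x)-g(y)|$ is at most the stated bound. We show that $Z\to X$ has connected fibers.

The fiber over $x$ is the union of the sets $V(x')$ for $x'\in B(x)$, where $V(x')$ is the union of the balls $B(y')$ around the partners of $x'$. These balls meet pairwise, so $V(x')$ is connected. Suppose that the fiber is split into disjoint closed sets $A_1$ and $A_2$. The sets of $x'\in B(x)$ having a partner in $A_1$, respectively $A_2$, are closed, disjoint, and cover the connected ball $B(x)$. One of them is empty, and hence so is $A_1$ or $A_2$.

The projection therefore induces a continuous bijection from the Reeb graph of $(x,y)\mapsto f(x)$ on $Z$ to $\Reeb_f(X)$. It is an isomorphism by compactness. The same holds for $Y$, which proves the inequality.

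For equality, rescale so that $c_f=c_g=\epm=1$, and put $K=1+\epf$. Take a star with two rising legs of lengths $10K$ and $20K$, and two falling legs of the same lengths. Let $h$ be the signed distance to its center. Form $X$ and $Y$ by replacing the center with a \emph{bridge} of length $1$. In $X$, attach the rising legs to one end of the bridge and the falling legs to the other. In $Y$, attach the long legs to one end and the short legs to the other.

Map $X$ and $Y$ onto the star by the identity on the legs and by folding the bridge at its midpoint, onto a rising leg for $X$ and onto a falling leg for $Y$. Each map decreases distances by an amount in $[0,1]$. Let $f$ and $g$ be the pullbacks of $h$ and $h-\epf$, and let partners be points with the same image. The distortions are $1$ and $\epf$, and each tree is its own Reeb graph. The midpoints $m\in X$ and $v\in Y$ of the bridges satisfy $f(m)-g(v)=K$.

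Suppose that $p:Z\to X$ and $q:Z\to Y$ are Reeb quotient maps with $\|f\circ p-g\circ q\|_\infty<K$. We claim that if $q(z)$ is the tip of a leg, then $p(z)$ lies on the same leg of $X$. Comparing heights leaves only one other possibility: $q(z)$ is a short tip, and $p(z)$ lies on a long leg with $|f(p(z))|>8K$. Let $\sigma$ be the segment from $p(z)$ to the tip of that leg. The set $q(p^{-1}(\sigma))$ is connected, and it misses the bridge because $|g|>7K$ on it. Yet it contains a short tip and a point with $|g|>19K$. This is impossible, and the claim follows.

The connected set $q(p^{-1}(m))$ misses $v$. It therefore misses the closure $H$ of one component of $Y\setminus\{v\}$. Then $p(q^{-1}(H))$ is connected and misses $m$. But $H$ contains a rising tip and a falling tip, so by the claim this set meets both sides of $m$. This contradiction gives $d_U\ge K$.
\end{proof}

The couplings above also control the output of TTMap, through the usual inference argument \cite{CEH07}.

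\begin{cor}\label{cor:graph}{\bf Recovery of the TTMap graph.}
Put $\eta=\epf+\frac12\min\{c_+,3c_-\}\epm$ in the setting of Theorem~\ref{thm:domain}, or $\eta=c\ell/2$ and $(Y,g)=(G,\hat f)$ in that of Theorem~\ref{thm:sample}. Suppose that each $I\in\I\setminus\{\R\}$, with endpoints $a<b$, has length greater than $6\eta$, and that $a$ and $b$ are farther than $3\eta$ from the heights of the vertices of $\Reeb_f(X)$. Delete from $\M(Y,g,\I)$ every node over such an $I$ on which $g$ takes no value in $(a+2\eta,b-2\eta)$. The remaining graph is isomorphic to $\M(X,f,\I)$.
\end{cor}
\begin{proof}
Put $I_t=(a-t,b+t)$, and take $\theta>0$ small. All inclusions among $f^{-1}(I)$ and the sets $f^{-1}(I_t)$, $-3\eta\le t\le\eta+\theta$, are bijective on components. Lemma~\ref{lem:inter} gives maps
$$\pi_0f^{-1}(I_{-3\eta})\to\pi_0g^{-1}(I_{-2\eta})\to\pi_0f^{-1}(I_{-\eta})\to\pi_0g^{-1}(I)\to\pi_0f^{-1}(I_{\eta+\theta}),$$
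in which any two consecutive arrows compose to the map induced by inclusion. So the second arrow is onto and the third is injective. The image of the third is thus the image of $\pi_0g^{-1}(I_{-2\eta})$, which is the set of retained nodes. All the maps respect the bijection between super-nodes.
\end{proof}

\subsection{Hypothesis verification}

We check that our results cover the two geometric theorems of \cite{TT}.

\begin{enumerate}
\item In \cite[Theorem 4.5]{TT}, the spaces have convexity radii $\rho(X),\rho(Y)>10\epm$. A loop in $X$ of length less than $2\rho(X)$ lies in a convex ball, which contracts along the unique shortest paths to its center. Hence $\sys(X)\ge2\rho(X)>20\epm$, and likewise for $Y$. So Theorem~\ref{thm:domain}(iii) applies. Metric trees have nonpositive curvature and infinite convexity radius, so by Theorem~\ref{thm:sharp}(a) that bound is optimal within the class considered in \cite{TT}.

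\item Let $X\subseteq\R^d$ be compact with reach at least $r>0$. By \cite[Theorem 1]{BLW}, its intrinsic distance satisfies
$$d_X(x,y)\le2r\arcsin\frac{\|x-y\|}{2r}\qquad\text{whenever }\|x-y\|<2r.$$
So $(X,d_X)$ is a compact length space. Let $\delta<2r$ exceed twice the intrinsic covering radius of $P$. Theorem~\ref{thm:sample} applies to the Euclidean $\delta$-neighborhood graph with $\ell=2r\arcsin(\delta/2r)$, and gives
$$d(f,\hat f)\le c\,r\arcsin\frac{\delta}{2r}.$$
In \cite[Theorem 4.6]{TT}, $\delta<r/4$ and the Euclidean covering radius is at most $\delta/4$. Since $8\arcsin\frac18<1.003$, our sampling condition holds and the bound is at most $0.502\,c\delta$. The conditions imposed there on the convexity radius and on the smallest hole are not needed.
\end{enumerate}

\end{document}
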